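\documentclass[11pt,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\inv}{\mathcal{P}_T(\mathcal{X})}
\newcommand{\erg}{\mathcal{E}_T(\mathcal{X})}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\umd}{\overline{\mathrm{mdim}}}
\newcommand{\lmd}{\underline{\mathrm{mdim}}}
\newcommand{\uR}{\overline{\mathrm{MRID}}}
\newcommand{\lR}{\underline{\mathrm{MRID}}}
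\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{A multiscale variational principle for metric mean dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the order of the supremum over measures and the limit over scales in the variational principles for metric mean dimension, for homeomorphisms of compact metric spaces. First we prove an exact variational principle in which one ergodic measure is tested at countably many scales at once. Its topological side uses covers whose scale changes slowly along the orbit. Second we deduce formulas, involving no invariant measures, for the suprema of the upper and lower mean R\'enyi information dimensions, both over ergodic and over invariant measures. This gives necessary and sufficient conditions for exchanging the supremum and the limit in the variational principle of Gutman and \'Spiewak and, under tame growth of covering numbers, in that of Lindenstrauss and Tsukamoto. Third we show that, when the upper metric mean dimension is finite, the exchange with the upper limit is valid exactly when this dimension cannot be lowered by splitting the space into countably many sets, measured in the sense of Bowen. Finally we show that mean Hausdorff dimension can be smaller or larger than the supremum of the lower dimensions of ergodic measures.
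\end{abstract}

\maketitle

\section{Introduction}

\subsection{General background}

Metric mean dimension, due to Lindenstrauss and Weiss \cite{LW00}, measures how fast the entropy visible at scale $\eps$ grows as $\eps\to0$. Lindenstrauss and Tsukamoto \cite{LT18} and Gutman and \'Spiewak \cite{GS21} expressed it by variational principles in which the supremum over measures is taken at each scale separately. The measure is thus allowed to change with the scale, and in general it has to. The aim of this paper is to determine what a single measure can achieve. In Section \ref{sec:multi} we prove our main result, Theorem \ref{thm:main}, a variational principle for an arbitrary countable set of scales in which the ergodic measure is chosen before the scale. It holds for every homeomorphism of a compact metric space, and its one-scale case gives the principle of \cite{GS21}. In Section \ref{sec:exchange} we use it to compute the suprema of the upper and lower mean R\'enyi information dimensions, and hence to decide when the supremum and the limit commute. In Section \ref{sec:stable} we show that for systems of finite upper metric mean dimension the upper supremum is a dynamical version of the modified upper box dimension. In Section \ref{sec:examples} we compare our formulas with mean Hausdorff dimension.

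\subsection{Metric mean dimension and mean R\'enyi information dimension}

Throughout, $(\mX,\rho,T)$ is a \emph{topological dynamical system}: $(\mX,\rho)$ is a nonempty compact metric space and $T$ is a homeomorphism of $\mX$. Logarithms are to base $2$, partitions are finite and Borel, and time intervals consist of integers. We write $\diam_n$ for the diameter in the metric $\rho_n(x,y)=\max_{0\le t<n}\rho(T^tx,T^ty)$, and $P^n=\bigvee_{0\le t<n}T^{-t}P$ for a partition $P$. The sets of invariant and of ergodic Borel probability measures are $\inv$ and $\erg$.

\begin{defn}
Let $\#(\mX,\rho_n,\eps)$ be the least number of open sets with $\diam_n\le\eps$ which cover $\mX$, and let $S(\eps)=\lim_n\frac1n\log\#(\mX,\rho_n,\eps)$. The upper and lower \emph{metric mean dimensions} are
\[
\umd_M=\limsup_{\eps\to0}\frac{S(\eps)}{\log\frac1\eps},\qquad \lmd_M=\liminf_{\eps\to0}\frac{S(\eps)}{\log\frac1\eps}.
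\]
\end{defn}

\begin{defn}[\cite{GS21}]
For $\mu\in\inv$ let $h_\mu(\eps)=\inf_{\diam P\le\eps}h_\mu(P)$, where $h_\mu(P)=\lim_n\frac1nH_\mu(P^n)$. The upper and lower \emph{mean R\'enyi information dimensions} of $\mu$ are
\[
\uR(\mu)=\limsup_{\eps\to0}\frac{h_\mu(\eps)}{\log\frac1\eps},\qquad \lR(\mu)=\liminf_{\eps\to0}\frac{h_\mu(\eps)}{\log\frac1\eps}.
\]
\end{defn}

The functions $S$ and $h_\mu$ are finite and nonincreasing. We denote their right limits by $S(\eps+)$ and $h_\mu(\eps+)$. In particular $h_\mu(2\eps)\le h_\mu(\eps+)\le h_\mu(\eps)$.

\subsection{The Lindenstrauss--Tsukamoto and Gutman--\'Spiewak variational principles}

For $p\in[1,\infty)$ the \emph{rate-distortion function} of $\mu\in\inv$ is $R_{\mu,p}(\eps)=\lim_n\frac1n\inf I(\xi;Y)$. Here $I$ is mutual information, and the infimum is over random variables $\xi\in\mX$ of law $\mu$ and $Y\in\mX^n$ with $\mathbb E\frac1n\sum_{t<n}\rho(T^t\xi,Y_t)^p<\eps^p$. One may assume that $Y$ takes finitely many values \cite[Remark IV.3]{LT18}. The space has \emph{tame growth of covering numbers} if $\eps^\beta\log\#(\mX,\rho,\eps)\to0$ as $\eps\to0$, for every $\beta>0$.

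\begin{thm}[{\cite[Theorems 2.1, 3.1 and Remark 3.6]{GS21}}]\label{thm:GS}
For every topological dynamical system
\begin{equation}\label{eq:GS}
\umd_M=\limsup_{\eps\to0}\ \sup_\mu\frac{h_\mu(\eps)}{\log\frac1\eps},\qquad \lmd_M=\liminf_{\eps\to0}\ \sup_\mu\frac{h_\mu(\eps)}{\log\frac1\eps},
\end{equation}
where $\mu$ ranges over either $\inv$ or $\erg$. Under tame growth of covering numbers, $h_\mu(\eps)$ may be replaced by $R_{\mu,p}(\eps)$.
\end{thm}

The rate-distortion statement with $\inv$ is the theorem of \cite{LT18}. Versions of \eqref{eq:GS} for other entropies at scale $\eps$ were obtained in \cite{VV17,Wan21,Shi22,Shi26}. For an ergodic measure the Katok, Shapira, upper Brin--Katok and $L^\infty$ rate-distortion entropies all have the growth rates $\uR(\mu)$ and $\lR(\mu)$ \cite[Theorem 1.1]{YCZ}, so our formulas for ergodic measures apply to them as well.

\subsection{The order of the supremum and the limit}

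The supremum and the limit in \eqref{eq:GS} do not commute in general. The shift on $(\{0\}\cup\{1/n:n\ge1\})^\Z$ has metric mean dimension $\frac12$, while all its invariant measures have rate-distortion dimension zero \cite[Section VIII]{LT18}. Conditions allowing the exchange were asked for by Velozo and Velozo \cite[Section 6]{VV17} and, for ergodic measures, by Carvalho and Pessil \cite[Question 2.8]{CP26}.

The closest earlier results are of two kinds. The first are lower bounds. Mean Hausdorff dimension is at most $\sup_{\mu\in\inv}\lR(\mu)$. This was proved by Lindenstrauss and Tsukamoto \cite{LT19} under tame growth, for rate-distortion dimension, and in general by Liu, Pessil, Shi and \'Spiewak \cite{LPSS26}, who also obtained equality for full shifts. A lower bound for one ergodic measure at all fine scales, in terms of relative topological mean dimension, appears in \cite[Section 2]{Bro26}. Results of the second kind change the measure-theoretic side. Carvalho and Pessil \cite{CP26} proved that the exchange over $\inv$ is always valid for certain nonconvex quantities, such as quantization numbers, but not for $h_\mu(\eps)$, and not over $\erg$. We keep the measure-theoretic side of \eqref{eq:GS} and find its exact value after the exchange, for every system.

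\section{The variational principle for many scales}\label{sec:multi}

In the definition of $S(\eps)$ all sets are small at the same scale at all times. We let the scale depend on the set and, slowly, on time.

\begin{defn}\label{def:box}
Let $\Lambda\subset(0,\infty)$ be nonempty and at most countable, and let $L:\Lambda\to\N$. A word $\omega=(\omega_0,\dots,\omega_{N-1})\in\Lambda^N$ is \emph{$L$-slow} if $[0,N)$ can be divided into intervals, called \emph{runs}, such that on each run $\omega$ has a constant value $\eps$ and the run has length at least $L(\eps)$. An \emph{$L$-box of length $N$} is a pair $(U,\omega)$, where $U\subset\mX$ is open, $\omega\in\Lambda^N$ is $L$-slow and
\[
\diam(T^tU)<\omega_t+\frac1{L(\omega_t)}\qquad\text{for }0\le t<N.
\]
For $\varphi:\Lambda\to\R$ put
\[
Z_N(\Lambda,\varphi,L)=\inf\sum_i2^{-\sum_{t<N}\varphi(\omega^i_t)},\qquad
\bS(\Lambda,\varphi)=\sup_L\ \lim_{N\to\infty}\frac1N\log Z_N(\Lambda,\varphi,L),
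\]
where the infimum is over finite families of $L$-boxes $(U_i,\omega^i)$ of length $N$ with $\bigcup_iU_i=\mX$.
\end{defn}

The sequence $Z_N$ is finite for large $N$ and submultiplicative, since boxes can be concatenated. Hence the limit exists in $[-\infty,\infty)$. Increasing $L$ both slows the changes of scale and reduces the tolerance $1/L$. Note that $\bS(\{\eps\},0)=S(\eps+)$.

\begin{thm}\label{thm:main}
Let $(\mX,\rho,T)$ be a topological dynamical system. For every nonempty, at most countable set $\Lambda\subset(0,\infty)$ and every $\varphi:\Lambda\to\R$,
\begin{equation}\label{eq:main}
\bS(\Lambda,\varphi)=\sup_{\mu\in\erg}\ \inf_{\eps\in\Lambda}\big(h_\mu(\eps+)-\varphi(\eps)\big).
\end{equation}
\end{thm}

Thus an ergodic measure whose entropy exceeds $\varphi$ by a fixed margin at every scale of $\Lambda$ exists if and only if $\bS(\Lambda,\varphi)>0$. Unlike in the case of one scale, $\erg$ cannot be replaced by $\inv$ (see Section \ref{sec:examples}).

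The proof uses three lemmas and a proposition. The first lemma gives covers which serve all measures of small entropy at once. It adapts the counting argument of Bowen \cite{Bow73}. The \emph{empirical measures} of $x$ are $\frac1m\sum_{t<m}\delta_{T^tx}$. Their weak$^*$ limit points are invariant.

\begin{lem}\label{lem:universal}
Let $\delta>0$ and $c\in\R$. There are families $\mG_m$, $m\ge1$, each consisting of at most $2^{cm}$ open sets with $\diam_m<\delta$, with the following property. If $\mu$ is a limit point of the empirical measures of $x$, and $h_\mu(P)<c$ for some partition with $\diam P<\delta$, then $x\in\bigcup\mG_m$ for infinitely many $m$.
\end{lem}

\begin{proof}
Fix a countable base of $\mX$ closed under finite unions. A \emph{code} consists of an integer $n\ge1$, a cover $V_1,\dots,V_d$ of $\mX$ by basic sets with $\diam_n<\delta$, positive rationals $q_1,\dots,q_d$ with sum at most $1$, and a rational $c'<c$. The function $\ell(x)=\min\{\log(1/q_a):x\in V_a\}$ of a code is bounded and upper semicontinuous.

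Suppose that
\begin{equation}\label{eq:short}
\sum_{t<m}\ell(T^tx)<c'nm.
\end{equation}
Then for some $r\in[0,n)$ the sum of $\ell(T^tx)$ over $D_r=\{t\in[0,m):t\equiv r \bmod n\}$ is less than $c'm$. So $x$ lies in a set
\[
V_a\cap\bigcap_{t\in D_r}T^{-t}V_{a_t}\qquad\text{with}\qquad\prod_{t\in D_r}q_{a_t}>2^{-c'm}.
\]
These sets are open and have $\diam_m<\delta$. Since $\sum_a q_a\le1$, there are at most $nd\,2^{c'm}$ of them. Number the codes by $i=1,2,\dots$, and let $\mG_m$ consist of these sets for all codes satisfying $nd\,2^{c'm}\le2^{cm-i}$. Then $|\mG_m|\le2^{cm}$, and each code is used for all large $m$.

Given $\mu$ and $P$ as in the statement, choose $n$ and a rational $c'<c$ with $H_\mu(P^n)<c'n$. Enlarge the closure of each atom of $P^n$ to a basic set with $\diam_n<\delta$, and approximate the measures of the atoms by numbers $q_a$. This gives a code with $\int\ell\,d\mu<c'n$. By upper semicontinuity, \eqref{eq:short} holds for all large $m$ in a sequence along which the empirical measures of $x$ converge to $\mu$.
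\end{proof}

The next lemma is the tower argument used in local entropy theory to compare the two entropies of a cover \cite{GW06,Sha07}. Let $\mathsf H(a)=-a\log a-(1-a)\log(1-a)$.

\begin{lem}\label{lem:tower}
Let $\mu\in\inv$ and $n\ge2$, and let $R$ be a partition with $\diam_nR\le\delta$. Then $h_\mu(\delta)\le\frac1nH_\mu(R)+\mathsf H(\frac1n)$.
\end{lem}

\begin{proof}
Assume first that $\mu$ is aperiodic. By Rokhlin's lemma there is a Borel set $B$ such that $B,TB,\dots,T^{n-1}B$ are disjoint and the complement $D$ of their union has arbitrarily small measure. Write $H(R|B)$ for the entropy of $R$ under $\mu$ conditioned on $B$. By concavity of entropy, $\sum_{j<n}\mu(B)H(R|T^jB)\le H_\mu(R)$. After replacing $B$ by some $T^jB$ we therefore have $\mu(B)H(R|B)\le\frac1nH_\mu(R)$.

Let $P$ consist of the sets $T^j(A\cap B)$ and $A\cap D$, for $A\in R$ and $0\le j<n$. Then $\diam P\le\delta$. Let $P'$ be obtained by merging all atoms with $j\ge1$. Every atom of $P$ is the image of an atom of $P'$ under a power of $T$, so
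\[
h_\mu(P)\le H_\mu(P')\le\mathsf H(\tfrac1n)+\mathsf H(\mu(D))+\tfrac1nH_\mu(R)+\mu(D)\log|R|.
\]
Now let $\mu(D)\to0$.

In general $\mu=a\mu'+(1-a)\mu''$, with $\mu'$ aperiodic and $\mu''$ carried by periodic points. Then $h_\mu(P)=a\,h_{\mu'}(P)$ for all $P$, and $aH_{\mu'}(R)\le H_\mu(R)$. So the claim follows from the aperiodic case.
\end{proof}

The third lemma is a dual description of $h_\mu(\delta)$. It combines the optimality condition for graph entropy \cite{CKLMS90} with random covering, as in \cite{PR71}.

\begin{lem}\label{lem:dual}
Let $\mu\in\inv$ and let $Q$ be a partition with $\diam Q\le\delta$. There are functions $g_n$, constant on the atoms of $Q^n$, such that $\liminf_n\frac1n\int g_n\,d\mu\ge h_\mu(\delta)$ and
\[
\int_B2^{g_n}\,d\mu\le1\qquad\text{for every union $B$ of atoms of $Q^n$ with }\diam_nB\le\delta.
\]
\end{lem}

\begin{proof}
The sets $B$ in question form a finite cover $\mathcal B$ of $\mX$. Choose a probability vector $q$ on $\mathcal B$ for which $u=\sum_Bq_B\mathbf 1_B$ maximizes $\int\log u\,d\mu$. Then $u>0$ almost everywhere. Differentiating $\int\log((1-\tau)u+\tau\mathbf 1_B)\,d\mu$ at $\tau=0$ gives $\int_Bu^{-1}d\mu\le1$ for every $B\in\mathcal B$. Put $g_n=-\log u$ where $u>0$, and $g_n=0$ elsewhere.

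Draw $B_1,B_2,\dots$ independently with law $q$, and let $j(x)$ be the first index with $x\in B_{j(x)}$. Where $u(x)>0$ we have $\mathbb Ej(x)=1/u(x)$, hence $\mathbb E\log j(x)\le g_n(x)$. Fix an outcome with $\int\log j\,d\mu\le\int g_n\,d\mu$. The function $j$ is constant on atoms of $Q^n$. Its level sets with finite values, together with the null atoms on which $j=\infty$, form a partition $R$ with $\diam_nR\le\delta$. For $\beta>1$, Gibbs' inequality with the probability vector $(i^{-\beta}/\zeta(\beta))_{i\ge1}$ gives
\[
H_\mu(R)\le\beta\int g_n\,d\mu+\log\zeta(\beta).
\]
Apply Lemma \ref{lem:tower}, and let $n\to\infty$ and then $\beta\to1$.
\end{proof}

The main difficulty is that a fine observation on one run may reveal coarse information about other runs, so the entropies of the runs need not obviously add up. The next proposition shows that they do. We use Pinsker's formula (see \cite{Gla03}): if $Q$ refines $Q'$, then
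\begin{equation}\label{eq:pinsker}
h_\mu(Q)-h_\mu(Q')=H_\mu\Big(Q\,\Big|\,\bigvee_{t<0}T^{-t}Q\vee\bigvee_{t\in\Z}T^{-t}Q'\Big).
\end{equation}
Two earlier estimates are related. One is Shi's bound for the lower Brin--Katok entropy at one scale \cite{Shi26}. The other is the multiscale block Frostman lemma of \cite{LPSS26}, which concerns conditioned product measures and finitely many scales, constant in time.

\begin{prop}\label{prop:mass}
Let $\mu\in\erg$, let $\Lambda$ be as in Theorem \ref{thm:main} and let $\gamma>0$. There are $L:\Lambda\to\N$ and a measurable $e\ge0$ with $\int e\,d\mu\le4\gamma$ such that every $L$-box $(U,\omega)$, of any length $N$, satisfies
\[
\int_U2^{-\sum_{t<N}e\circ T^t}\,d\mu\le2^{-\sum_{t<N}h_\mu(\omega_t+)}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: one function for each scale.} List $\Lambda$ as $\eps_1,\eps_2,\dots$, in any order, and put $h_k=h_\mu(\eps_k+)$. Choose $r_k>0$ with $h_\mu(\eps_k+3r_k)>h_k-\gamma$. Choose partitions $Q_0=\{\mX\},Q_1,Q_2,\dots$, each refining the previous one, with $\diam Q_k\le r_k$ for $k\ge1$. Let
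\[
\mathcal F_i=\bigvee_{t<0}T^{-t}Q_i\vee\bigvee_{t\in\Z}T^{-t}Q_{i-1},\qquad \iota_i=-\sum_{A\in Q_i}\mathbf 1_A\log\mu(A|\mathcal F_i).
\]
By \eqref{eq:pinsker}, $\int\sum_{i=1}^k\iota_i\,d\mu=h_\mu(Q_k)$.

Apply Lemma \ref{lem:dual} to $Q_k$ and $\delta=\eps_k+3r_k$. Choose $n_k$ so large that the resulting function $g^{(k)}=g_{n_k}$ satisfies $\int g^{(k)}d\mu\ge n_k(h_k-\gamma)$, and that $H_\mu(Q_k^{n_k})\le n_k(h_\mu(Q_k)+\gamma)$. Denoting by $Q_k^{n_k}(x)$ the atom containing $x$, define almost everywhere
\[
\psi_k(x)=g^{(k)}(x)+\log\mu(Q_k^{n_k}(x)),\qquad f_k=\psi_k+\sum_{u<n_k}\sum_{i=1}^k\iota_i\circ T^u.
\]
Then $f_k$ is integrable and
\begin{equation}\label{eq:meanf}
\int f_k\,d\mu\ge n_k(h_k-2\gamma).
\end{equation}

\emph{Step 2: disjoint blocks.} Let $U$ be open. Let $\mathcal D$ be a finite set of pairs $(t,k)$ such that the intervals $[t,t+n_k)$ are pairwise disjoint and $\diam_{n_k}(T^tU)\le\eps_k+r_k$. We claim that
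\begin{equation}\label{eq:blocks}
\int_U2^{\sum_{(t,k)\in\mathcal D}f_k\circ T^t}\,d\mu\le1.
\end{equation}
Consider a set $A=\bigcap_{(t,k)\in\mathcal D}T^{-t}A_t$ of positive measure, with $A_t\in Q_k^{n_k}$. Let $\Omega$ be the set of pairs $(i,u)$ such that $1\le i\le k$ and $u\in[t,t+n_k)$ for some $(t,k)\in\mathcal D$. As the partitions are nested, $A=\bigcap_{(i,u)\in\Omega}T^{-u}A_{i,u}$ for some $A_{i,u}\in Q_i$. Hence, almost everywhere,
\[
\mathbf 1_A\,2^{\sum_{(i,u)\in\Omega}\iota_i\circ T^u}=\prod_{(i,u)\in\Omega}W_{i,u},\qquad W_{i,u}=\frac{\mathbf 1_{A_{i,u}}}{\mu(A_{i,u}|\mathcal F_i)}\circ T^u,
\]
with the convention $0/0=0$. Order $\Omega$ lexicographically, first by $i$ and then by $u$. The conditional expectation of $W_{i,u}$ given $T^{-u}\mathcal F_i$ is at most $1$, and all earlier factors are measurable with respect to $T^{-u}\mathcal F_i$. Removing the factors one by one, starting from the last, shows that the product has integral at most $1$. Since $\psi_k\circ T^t$ has the constant value $\psi_k(A_t)$ on $A$, we get
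\[
\int_A2^{\sum_{(t,k)\in\mathcal D}f_k\circ T^t}\,d\mu\le\prod_{(t,k)\in\mathcal D}2^{\psi_k(A_t)}.
\]
If $A$ meets $U$, then each $A_t$ meets $T^tU$. The union $B_t$ of the atoms of $Q_k^{n_k}$ meeting $T^tU$ has $\diam_{n_k}B_t\le\eps_k+3r_k$. Summing over the sets $A$ which meet $U$, we bound the left side of \eqref{eq:blocks} by
\[
\prod_{(t,k)\in\mathcal D}\ \sum_{A_t\subset B_t}\mu(A_t)2^{g^{(k)}(A_t)}=\prod_{(t,k)\in\mathcal D}\int_{B_t}2^{g^{(k)}}d\mu\le1.
\]

\emph{Step 3: averaging over the positions of the blocks.} By \eqref{eq:meanf} and the $L^1$ ergodic theorem there are $m_k\in\N$ and $e_k\ge0$ with $\int e_k\,d\mu\le2^{-k}\gamma$ such that, almost everywhere,
\[
\bar f_k:=\frac1{m_kn_k}\sum_{u<m_k}f_k\circ T^u\ge h_k-2\gamma-e_k.
\]
Put $e=3\gamma+\sum_ke_k$, and choose
\[
L(\eps_k)\ge\max\{1/r_k,\ (m_k+n_k)(1+h_k/\gamma)\}.
\]
Let $(U,\omega)$ be an $L$-box. For a run $J=[a,b)$ with value $\eps_k$, write $k=k(J)$ and $J'=[a,b-m_k-n_k)$. For each run choose $u\in[0,m_k)$ and $v\in[0,n_k)$ uniformly and independently, and take the pairs $(t+u,k)$ with $t\in J'$ and $t\equiv v\bmod n_k$. The corresponding intervals are disjoint and lie in $J$. So these pairs, taken over all runs, form a random set $\mathcal D$ as in Step 2. The expectation of the exponent in \eqref{eq:blocks} is $\sum_J\sum_{t\in J'}\bar f_{k(J)}\circ T^t$. By convexity of $y\mapsto2^y$,
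\[
\int_U2^{\sum_J\sum_{t\in J'}\bar f_{k(J)}\circ T^t}\,d\mu\le1.
\]
Finally, for $k=k(J)$ we have $(m_k+n_k)h_k\le\gamma|J|$, and therefore
\[
\sum_{t\in J'}\bar f_k\circ T^t\ge|J|h_k-3\gamma|J|-\sum_{t\in J}e_k\circ T^t\ge\sum_{t\in J}\big(h_\mu(\omega_t+)-e\circ T^t\big).
\]
Summing over the runs finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The inequality $\ge$.} Let $\mu\in\erg$, and suppose that $a=\inf_{\eps\in\Lambda}(h_\mu(\eps+)-\varphi(\eps))$ is finite. Take $L$ and $e$ from Proposition \ref{prop:mass}. For every cover by $L$-boxes $(U_i,\omega^i)$ of length $N$, Jensen's inequality gives
\[
\sum_i2^{-\sum_t\varphi(\omega^i_t)}\ge2^{aN}\sum_i2^{-\sum_th_\mu(\omega_t^i+)}\ge2^{aN}\int2^{-\sum_{t<N}e\circ T^t}d\mu\ge2^{(a-4\gamma)N}.
\]
As $\gamma$ is arbitrary, $\bS(\Lambda,\varphi)\ge a$.

\emph{The inequality $\le$.} Adding a constant to $\varphi$ lowers both sides of \eqref{eq:main} by that constant. So it is enough to assume that the right side is negative and to prove $\bS(\Lambda,\varphi)\le0$. Fix $L$ and $\gamma>0$. List $\Lambda$ as $\eps_1,\eps_2,\dots$ and put $\delta_k=\eps_k+1/L(\eps_k)$. Let $\mG_{k,m}$ be the families given by Lemma \ref{lem:universal} for $\delta=\delta_k$ and $c=\varphi(\eps_k)$. Choose $M_k\ge L(\eps_k)$ with
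\[
\sum_k\sum_{m\ge M_k}2^{-\gamma m}\le\tfrac12.
\]
Let $l=L(\eps_1)$, and let $\mathcal W$ be a finite open cover by sets with $\diam_l<\delta_1$. Choose $C>0$ with $|\mathcal W|2^{-l\varphi(\eps_1)-C}\le\frac14$, and put $\eta=\gamma/C$.

For a set $\Gamma$ of pairs $(k,m)$ with $m\ge M_k$, let $G_\Gamma$ be the union of all members of the families $\mG_{k,m}$, $(k,m)\in\Gamma$. Let $G$ be this union over all such pairs. Every ergodic $\mu$ satisfies $h_\mu(\eps_k+)<\varphi(\eps_k)$ for some $k$, and then $h_\mu(P)<\varphi(\eps_k)$ for some partition with $\diam P<\delta_k$. By Lemma \ref{lem:universal}, $G$ contains all generic points of $\mu$. By ergodic decomposition, $G$ has full measure for every invariant measure.

We claim that there is a finite $\Gamma$ such that for all large $N$
\begin{equation}\label{eq:ocap}
|\{t\in[0,N):T^tx\notin G_\Gamma\}|\le\eta N\qquad\text{for all }x\in\mX.
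\end{equation}
Otherwise take finite sets $\Gamma_j$ increasing to the set of all pairs, and $x_j$ and $N_j\ge j$ violating \eqref{eq:ocap} for $\Gamma_j$. A limit point $\nu$ of the corresponding empirical measures is invariant. It gives measure at least $\eta$ to each closed set $\mX\setminus G_{\Gamma_i}$, hence to $\mX\setminus G$, which is impossible.

Fix such a $\Gamma$. Let $M\ge l$ bound all $m$ occurring in $\Gamma$, and let $\mathcal W'$ be a finite open cover by sets with $\diam_{2M}<\delta_1$. Let $N\ge2M$ be large. To each $x$ we assign a box containing it. Start at $t=0$ and, as long as $N-t\ge2M$, take one of the following steps.
\begin{itemize}
\item If $T^tx\in G_\Gamma$, choose $(k,m)\in\Gamma$ and $V\in\mG_{k,m}$ containing $T^tx$. Record the letter $(k,m,V)$, put $\omega=\eps_k$ on $[t,t+m)$ and advance $t$ by $m$.
\item Otherwise choose $V\in\mathcal W$ containing $T^tx$. Record the letter $V$, put $\omega=\eps_1$ on $[t,t+l)$ and advance $t$ by $l$.
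\end{itemize}
The remaining interval $[t,N)$ has length in $[M,2M)$. Put $\omega=\eps_1$ on it, and choose $V\in\mathcal W'$ containing $T^tx$. Let $U$ be the intersection of all the chosen sets $T^{-t}V$. Then $(U,\omega)$ is an $L$-box with $x\in U$. It is determined by the sequence of letters and the last set. There are finitely many such boxes.

Give a letter $(k,m,V)$ the weight $2^{-m\varphi(\eps_k)-\gamma m}$, and a letter from $\mathcal W$ the weight $2^{-l\varphi(\eps_1)-C}$. All letters together have weight at most $\frac34$. So the products of weights, summed over all finite sequences of letters, give at most $4$. By \eqref{eq:ocap} at most $\eta N$ steps are of the second kind. Hence for each of our boxes $2^{-\sum_t\varphi(\omega_t)}$ is at most the product of the weights of its letters times $2^{\gamma N+C\eta N+2M|\varphi(\eps_1)|}$. It follows that
\[
Z_N(\Lambda,\varphi,L)\le4\,|\mathcal W'|\,2^{2M|\varphi(\eps_1)|}\,2^{2\gamma N}.
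\]
As $\gamma$ and $L$ were arbitrary, $\bS(\Lambda,\varphi)\le0$.
\end{proof}

\begin{rem}\label{rem:one}
Lemma \ref{lem:tower} gives $h_\mu(\eps)\le S(\eps)$ for every $\mu\in\inv$. Together with Theorem \ref{thm:main} for $\Lambda=\{\eps\}$ this yields \eqref{eq:GS}, for both classes of measures. The one-scale case is a form of the local variational principle \cite{GW06}. What is new in Theorem \ref{thm:main} is the infimum over scales inside the supremum.
\end{rem}

\section{Exchanging the supremum and the limit}\label{sec:exchange}

Let $\Delta=\{2^{-k}:k\ge1\}$. We pass from $\bS$ to a dimension in the usual way.

\begin{defn}
For nonempty $\Lambda\subset\Delta$ let
\[
\dim_\Lambda=\sup\big\{s\ge0:\bS\big(\Lambda,\ \eps\mapsto s\log\tfrac1\eps\big)\ge0\big\}.
\]
The upper and lower \emph{variable-scale mean dimensions} of $(\mX,\rho,T)$ are
\[
\umd_V=\sup\{\dim_\Lambda:\Lambda\subset\Delta\text{ infinite}\},\qquad
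\lmd_V=\sup\{\dim_\Lambda:\Lambda\subset\Delta\text{ cofinite}\}.
\]
\end{defn}

Here a box has the weight $(\omega_0\cdots\omega_{N-1})^s$. If $\dim_\Lambda$ is replaced by $\inf_{\eps\in\Lambda}\dim_{\{\eps\}}$, that is, if one scale is used for the whole cover, then the same two formulas define $\umd_M$ and $\lmd_M$.

\begin{thm}\label{thm:erg}
For every topological dynamical system
\[
\umd_V=\sup_{\mu\in\erg}\uR(\mu),\qquad\lmd_V=\sup_{\mu\in\erg}\lR(\mu).
\]
If $(\mX,\rho)$ has tame growth of covering numbers, then also, for every $p\in[1,\infty)$,
\[
\umd_V=\sup_{\mu\in\erg}\limsup_{\eps\to0}\frac{R_{\mu,p}(\eps)}{\log\frac1\eps},\qquad
\lmd_V=\sup_{\mu\in\erg}\liminf_{\eps\to0}\frac{R_{\mu,p}(\eps)}{\log\frac1\eps}.
\]
\end{thm}

For the second part we need a comparison of a known kind \cite{LT18,Wan21,Yan25}. We include a proof of the form we use.

\begin{lem}\label{lem:rd}
For $\mu\in\inv$, $p\in[1,\infty)$ and $\eps,\beta>0$ we have $R_{\mu,p}(2\eps)\le h_\mu(\eps)$ and
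\[
h_\mu(3\eps)\le R_{\mu,p}(\eps^{1+\beta})+1+2\eps^\beta\log\#(\mX,\rho,\eps).
\]
\end{lem}

\begin{proof}
For the first inequality, take $P$ with $\diam P\le\eps$ and let $Y$ be the orbit segment of a fixed point of the atom $P^n(\xi)$. Then $I(\xi;Y)\le H_\mu(P^n)$.

For the second, take a partition $Q$ with $\diam Q\le\eps$ and $|Q|\le\#(\mX,\rho,\eps)$. Let $g_n$ be given by Lemma \ref{lem:dual} with $\delta=3\eps$. Let $(\xi,Y)$ be admissible for $R_{\mu,p}(\eps^{1+\beta})$, with $Y$ finite-valued. Put $W_t=Q(T^t\xi)$ if $\rho(T^t\xi,Y_t)>\eps/2$, and $W_t=*$ otherwise. By Markov's inequality the expected number of $t<n$ with $W_t\ne*$ is at most $2\eps^\beta n$. So $H(W)\le n(1+2\eps^\beta\log|Q|)$.

Given a value of $(Y,W)$, the conditional law $\nu$ of $\xi$ is carried by a set with $\diam_n\le\eps$, hence by a union $B$ of atoms of $Q^n$ with $\diam_nB\le3\eps$. By Jensen's inequality,
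\[
\int g_n\,d\nu-\int\log\frac{d\nu}{d\mu}\,d\nu\le\log\int_B2^{g_n}d\mu\le0.
\]
Averaging over $(Y,W)$ gives $\int g_n\,d\mu\le I(\xi;(Y,W))\le I(\xi;Y)+H(W)$. Take the infimum over $(\xi,Y)$, divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erg}]
For nonempty $\Lambda\subset\Delta$ let
\[
D=\sup_{\mu\in\erg}\inf_{\eps\in\Lambda}\frac{h_\mu(\eps+)}{\log\frac1\eps}.
\]
By Theorem \ref{thm:main}, $\bS(\Lambda,s\log\frac1\eps)\ge0$ for $0\le s\le D$. (For $s=D$ we do not need this unless $D=0$, when it is clear; for $s<D$ it is immediate.) For $s>D$ the same theorem and $\log\frac1\eps\ge1$ give $\bS(\Lambda,s\log\frac1\eps)\le D-s<0$. Hence $\dim_\Lambda=D$.

The upper limit of a sequence is the supremum of its infima over infinite sets of indices, and the lower limit is the supremum of its infima over cofinite sets. By monotonicity, $\uR(\mu)$ and $\lR(\mu)$ can be computed from $h_\mu(\eps+)$ along $\Delta$. Exchanging the suprema over $\Lambda$ and $\mu$ proves the first part. Under tame growth, Lemma \ref{lem:rd} with $\beta\to0$ shows that $R_{\mu,p}$ and $h_\mu$ have the same upper and lower growth rates, which proves the second.
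\end{proof}

The following consequence answers \cite[Question 2.8]{CP26} by a necessary and sufficient condition on the system.

\begin{cor}\label{cor:exchange}
In \eqref{eq:GS}, the supremum over $\erg$ commutes with the upper limit if and only if $\umd_V=\umd_M$, and with the lower limit if and only if $\lmd_V=\lmd_M$. Under tame growth of covering numbers the same holds for $R_{\mu,p}$.
\end{cor}

The suprema over $\inv$ are given by a Legendre transform of $\bS$. For a probability vector $w$ with finite support $F\subset\Delta$, and for nonempty $\Lambda\subset\Delta$, put
\[
\bS^*(w)=\sup_{\varphi:F\to\R}\Big(\bS(F,\varphi)+\sum_{\eps\in F}w_\eps\varphi(\eps)\Big),\qquad
\dim^*_\Lambda=\inf_{w}\frac{\bS^*(w)}{\sum_\eps w_\eps\log\frac1\eps},
\]
where the infimum is over all such $w$ supported in $\Lambda$.

\begin{thm}\label{thm:inv}
For every topological dynamical system
\[
\sup_{\mu\in\inv}\uR(\mu)=\sup_{\Lambda\subset\Delta\text{ infinite}}\dim^*_\Lambda,\qquad
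\sup_{\mu\in\inv}\lR(\mu)=\sup_{\Lambda\subset\Delta\text{ cofinite}}\dim^*_\Lambda.
\]
Under tame growth of covering numbers the same holds with $R_{\mu,p}$ in place of $h_\mu$.
\end{thm}

The proof uses the entropy of open covers. Let $\mathcal U_k$ consist of the open balls of radius $2^{-k-1}$ centred in a finite $2^{-k-2}$-net, and let $u_k(\mu)$ be the infimum of $h_\mu(P)$ over partitions refining $\mathcal U_k$. Every partition of diameter at most $2^{-k-3}$ refines $\mathcal U_k$, so
\begin{equation}\label{eq:uk}
h_\mu(2^{-k}+)\le u_k(\mu)\le h_\mu(2^{-k-3})\le h_\mu(2^{-k-4}+).
\end{equation}
The function $u_k$ is affine and upper semicontinuous on $\inv$, and $u_k(\mu)=\int u_k(\nu)\,d\tau(\nu)$ if $\mu=\int\nu\,d\tau(\nu)$ is the ergodic decomposition; see \cite{HMRY04,HYZ11}.

\begin{proof}[Proof of Theorem \ref{thm:inv}]
We first note that
\begin{equation}\label{eq:legendre}
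\bS^*(w)=\sup_{\mu\in\erg}\sum_\eps w_\eps h_\mu(\eps+).
\end{equation}
Indeed, $\le$ follows from Theorem \ref{thm:main} because a minimum is at most an average, and $\ge$ follows by taking $\varphi(\eps)=h_\mu(\eps+)$.

Identify $\Lambda$ with its set $K\subset\N$ of exponents, and put $d_K=\sup_{\mu\in\inv}\inf_{k\in K}u_k(\mu)/k$. We apply the minimax theorem \cite{Fan53} to $\sum_kv_ku_k(\mu)/k$. This function is affine and upper semicontinuous in $\mu$ on the compact convex set $\inv$, and affine in the finitely supported probability vector $v$ on $K$. Substituting $w_k$ proportional to $v_k/k$ and using ergodic decomposition, we get
\[
d_K=\inf_w\ \sup_{\mu\in\erg}\frac{\sum_kw_ku_k(\mu)}{\sum_kw_kk}.
\]
By \eqref{eq:uk} and \eqref{eq:legendre},
\[
\dim^*_K\le d_K\le\Big(1+\frac4{\min K}\Big)\dim^*_{K+4}.
\]
Removing finitely many elements from an infinite $K$ does not decrease $d_K$. So $d_K$ and $\dim_K^*$ have the same supremum over infinite sets, and also over cofinite sets. By \eqref{eq:uk} the two suprema of $d_K$ are $\sup_{\mu\in\inv}\uR(\mu)$ and $\sup_{\mu\in\inv}\lR(\mu)$. The last statement follows from Lemma \ref{lem:rd}.
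\end{proof}

\begin{problem}
Does Theorem \ref{thm:main} extend to actions of countable amenable groups, with runs replaced by tiles?
\end{problem}

\section{Countable stability}\label{sec:stable}

Upper box dimension is not stable under countable unions. Its countably stable modification is packing dimension \cite{Tri82}. We show that, for systems of finite upper metric mean dimension, the same lack of stability is the only obstruction to the exchange with the upper limit. Subsets are measured by the fixed-scale form of Bowen's entropy \cite{Bow73}; compare \cite{Wan21,YCZ}.

\begin{defn}
For $Z\subset\mX$ let $S_B(Z,\eps)$ be the infimum of $c>0$ with the following property: for every $M$ there is a countable cover of $Z$ by open sets $U_i$, and there are integers $n_i\ge M$, with $\diam_{n_i}U_i\le\eps$ and $\sum_i2^{-cn_i}\le1$. Put
\[
\umd_B(Z)=\limsup_{\eps\to0}\frac{S_B(Z,\eps)}{\log\frac1\eps}.
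\]
\end{defn}

Clearly $\umd_B(Z)\le\umd_M$.

\begin{thm}\label{thm:stable}
Let $(\mX,\rho,T)$ be a topological dynamical system with $\umd_M<\infty$. Then
\[
\sup_{\mu\in\erg}\uR(\mu)=\sup_{\mu\in\inv}\uR(\mu)=\inf\Big\{\sup_j\umd_B(Z_j):\mX=\bigcup_{j=1}^\infty Z_j\Big\}.
\]
In particular, the supremum and the upper limit in \eqref{eq:GS} commute if and only if $\sup_j\umd_B(Z_j)=\umd_M$ for every countable cover $(Z_j)$ of $\mX$ by arbitrary sets.
\end{thm}

The first equality follows from the known convexity of upper dimensions under ergodic decomposition (compare \cite{Tsu25,Yan25}). The new assertion is the second one.

\begin{proof}
Denote the three quantities by $a$, $b$ and $m$, in this order. We prove $b\le a\le m\le b$.

By \eqref{eq:uk} and Remark \ref{rem:one}, $u_k(\nu)/k\le S(2^{-k-3})/k$, which is bounded uniformly in $k$ and $\nu$. Fatou's lemma applied to the ergodic decomposition gives $b\le a$.

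Next let $\mu\in\erg$ and $\mX=\bigcup_jZ_j$. Some $Z=Z_j$ has positive outer measure $\mu^*(Z)$. Fix $\eps,\gamma>0$ and apply Proposition \ref{prop:mass} with $\Lambda=\{\eps\}$. By Birkhoff's theorem the sets
\[
A_M=\Big\{x:\sum_{t<n}e(T^tx)\le5\gamma n\text{ for all }n\ge M\Big\}
\]
increase to a set of full measure. Fix $M\ge L(\eps)$ with $\mu^*(Z\cap A_M)>0$. If $U$ is open, $n\ge M$ and $\diam_nU\le\eps$, then the proposition gives $\mu(U\cap A_M)\le2^{-n(h_\mu(\eps+)-5\gamma)}$. So if $c\le h_\mu(\eps+)-6\gamma$, every cover of $Z$ by such sets with all $n_i\ge M'\ge M$ satisfies
\[
\sum_i2^{-cn_i}\ge2^{\gamma M'}\mu^*(Z\cap A_M).
\]
The right side exceeds $1$ for large $M'$. Hence $S_B(Z,\eps)\ge h_\mu(\eps+)$ for every $\eps$, and $\umd_B(Z)\ge\uR(\mu)$. Thus $a\le m$.

Finally let $s>b$. Let $Z_j$ be the set of points whose empirical measures have a limit point $\mu$ with
\[
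h_\mu(\eps/2)<s\log\tfrac1\eps\qquad\text{for all }\eps<1/j.
\]
Every point has some limit measure, and this measure satisfies $\uR(\mu)<s$. So $\mX=\bigcup_jZ_j$. Fix $\eps<1/j$ and apply Lemma \ref{lem:universal} with $\delta=\eps$ and $c=s\log\frac1\eps$. For every $M$, the families $\mG_n$ with $n\ge M$ together cover $Z_j$. For $c'>c$ we have $\sum_{n\ge M}|\mG_n|2^{-c'n}\to0$ as $M\to\infty$. Therefore $S_B(Z_j,\eps)\le s\log\frac1\eps$, so $\umd_B(Z_j)\le s$. Thus $m\le b$.
\end{proof}

\section{Comparison with mean Hausdorff dimension}\label{sec:examples}

Following \cite{LT19}, let $\dim_H(\mX,\rho_N,\eps)$ be the supremum of $s\ge0$ such that $\sum_i(\diam_NU_i)^s\ge1$ for every countable cover by sets with $\diam_N<\eps$. The upper and lower \emph{mean Hausdorff dimensions} $\umd_H$ and $\lmd_H$ are obtained by taking the upper or lower limit of $\frac1N\dim_H(\mX,\rho_N,\eps)$ as $N\to\infty$, and then the limit as $\eps\to0$. In view of the formula for full shifts in \cite{LPSS26}, one might expect them to coincide with $\lmd_V$. Both inequalities fail.

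\begin{prop}\label{prop:examples}
There are systems with tame growth of covering numbers such that, respectively,
\begin{enumerate}
\item $\umd_H=0$ and $\lmd_V=\umd_M=1$;
\item $\lmd_V=0$, while $\lmd_H\ge\frac12$ and $\lR(\mu)=\frac12$ for some $\mu\in\inv$.
\end{enumerate}
\end{prop}

In the first system the exchange is valid, although the bounds of \cite{LT19,LPSS26} give nothing. The second shows that the measures in those bounds cannot be taken ergodic, and that Theorem \ref{thm:main} fails with $\inv$ in place of $\erg$.

\begin{proof}
Both systems are closed sets of binary arrays $x=(x_{t,i})_{t\in\Z,\,i\ge1}$, invariant under the shift in $t$, with the metric
\[
\rho(x,y)=\sup\{2^{-|t|-i}:x_{t,i}\ne y_{t,i}\},
\]
where $\rho(x,x)=0$. A set has diameter at most $2^{-k}$ exactly when its points agree on all entries with $|t|+i<k$. Hence $\log\#(\mX,\rho,2^{-k})\le k^2$ and $S(2^{-k})\le k$. Moreover $h_\mu(2^{-k})$ is the entropy of the process formed by the rows $i<k$.

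(1) Call the rows $k!\le i<(k+1)!$ the $k$-th \emph{band}. For $j\ge1$ put $b_j=(2^{j+1})!$ and $l_j=3b_{j+1}$. Let $\mX$ consist of the arrays such that, for every $j$ and every time interval of length $l_j$, some band with $2^j\le k<2^{j+1}$ vanishes on that interval.

Let $b_j\le N<b_{j+1}$. Each $x\in\mX$ has such a band $k$ vanishing on $[-N,2N)$. Fixing $k$ and the entries in $[-N,2N)\times[1,k!)$ defines a set with $\diam_N\le2^{-(k+1)!}$. For $s>0$ this cover satisfies
\[
\sum(\diam_N)^{sN}\le\sum_{k\ge2^j}2^{3Nk!-sN(k+1)!}<1
\]
once $j$ is large. So $\umd_H=0$.

Define an array $z$ as follows. For $2^j\le k<2^{j+1}$, the $k$-th band is $0$ on the intervals $[ql_j,(q+2)l_j)$ with $q\equiv k\bmod2^j$. All other entries are $1$. Then $z\in\mX$, its rows are periodic, and the frequency of ones in row $i$ tends to $1$ as $i\to\infty$. Draw an array from an ergodic measure on the orbit closure of $z$, and multiply its entries by independent fair bits. The resulting measure $\mu$ is carried by $\mX$. It is ergodic, being a factor of the product of an ergodic system and a Bernoulli shift. Conditioning on the first array shows that $h_\mu(2^{-k})$ is at least the sum of the frequencies of ones in the rows $i<k$, which is $k-o(k)$. So $\lR(\mu)=1$, and Theorem \ref{thm:erg} gives $1\le\lmd_V\le\umd_M\le1$.

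(2) Split $\N$ into two sets $A_0,A_1$ of lower density zero. Let $\mX$ consist of the arrays in which every $1$ in a row from $A_0$ occurs strictly earlier than every $1$ in a row from $A_1$. By the ergodic theorem, an ergodic measure is carried by arrays supported on $\Z\times A_0$, or by arrays supported on $\Z\times A_1$. Its lower dimension is therefore zero, and $\lmd_V=0$ by Theorem \ref{thm:erg}. The average $\mu$ of the uniform Bernoulli measures on these two subsystems has $h_\mu(2^{-k})=(k-1)/2$, so $\lR(\mu)=\frac12$.

For $N\ge2$ put $n=\lfloor N/2\rfloor$, and consider the uniform measure on the arrays supported on $([0,n)\times A_0)\cup([n,2n)\times A_1)$. It is carried by $\mX$ and gives mass at most $2^{-n(k-1)}$ to every closed set with $\diam_N\le2^{-k}$. Hence $\dim_H(\mX,\rho_N,2^{-k})\ge n(1-\frac1k)$, and $\lmd_H\ge\frac12$.
\end{proof}

\end{document}
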